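# Sequential Neural Operator Forecasting without Exposure Bias: Polynomial-Time Learning at a Near-Optimal Rollout Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard error bound for an autoregressive surrogate grows like $L^T$, where $T$ is the horizon and $L$ is the Lipschitz constant of the learned operator. We show that this growth can be replaced by the growth rate of perturbations in the physical system, in polynomial time and from recorded trajectories alone. The result covers smooth classes that are linear in their parameters, including linearized neural operators and operator-valued kernels. The class need only contain one accurate model whose linearization along the data is stable.

**(1) Consensus rollout.** We forecast with the trajectory on which an ensemble of one-step models agrees best. Its error is controlled by a margin whose square is concave in the ensemble. No member has to be stable.

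**(2) Polynomial-time learning.** Suppose some model in the class has one-step error $\varepsilon$, and its $j$-step Jacobian products along the data are at most $C\rho^j$. Put $\Gamma=C\sum_{j<T}\rho^j$. From $n$ trajectories we obtain
$$\mathbb E\min\Big\{\max_{t\le T}|\hat x_t-x_t|^2,\ r^2\Big\}=O\Big(\Gamma^2\Big(\varepsilon^2+\frac{K^2\log (P+1)}{n}\Big)\Big),\qquad r=\frac1{24K\Gamma}.$$
Here $P$ is the number of parameters and $K$ is a $C^2$ bound on the class. For $\rho<1$ the bound is uniform in the horizon.

**(3) Limits of single-model training.** Closed-loop training with a physics residual can need exponentially many trajectories, even for a contractive simulator. Finding one model in the class with an accurate rollout is NP-hard.

**(4) Sharpness.** The rate $\Gamma^2K^2/n$ is optimal up to the logarithm. The stable member cannot be dispensed with, and merely Lipschitz classes require exponential time.

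## 1 Introduction

### 1.1 Motivation

History matching and uncertainty quantification need thousands of reservoir simulations, and neural operators [3] are used to make them cheaper. Such a surrogate learns one time step and is then applied to its own output.

Etienam et al. [1] study this procedure on the Norne field. They report that a teacher-forced model, which sees only true states in training, loses most of its accuracy for gas saturation during rollout. They explain this through the bound $\varepsilon(L^T-1)/(L-1)$ (see also [4]), and they propose closed-loop training with a physics residual in order to make the learned operator contractive.

Two effects are mixed in that bound. The physical system may amplify errors, which no surrogate can prevent. The learned operator may also amplify errors that the physical system would damp, because the data say nothing about directions leading away from the data. The second effect is *exposure bias*. We ask whether an efficient learner can always remove it.

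### 1.2 The exposure-bias problem and earlier approaches

Common remedies include scheduled sampling [5], training on the model's own states [6, 7], noise injection [8], and denoising during inference [9]. The guarantees known to us that avoid exponential growth use an additional resource:

- queries to the true system at the learner's states [10], or true Jacobians [11];
- process noise or active excitation [12, 13];
- a learned model that is itself stable, obtained from a nonconvex constraint or penalty [14, 15].

The sequel [2] to [1] assumes that the residual vanishes on a whole neighbourhood of the solution manifold. Networks that are nonexpansive by construction are now known to be universal [16, 17], but only for maps that are nonexpansive in a prescribed norm. That excludes transient growth, such as occurs at gas breakthrough.

Horizon-free bounds for log-loss training [18] use the Hellinger distance, which is maximal for any inexact deterministic prediction. In continuous imitation learning, Simchowitz, Pfrommer and Jadbabaie [19] prove exponential compounding for smooth deterministic imitators even when the true system is stable. We know of no earlier polynomial-time guarantee that uses only trajectories and assumes only stability along them.

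Our method draws on several existing ideas. Ensemble disagreement is used as a penalty in [20], and ensembles are trained to disagree away from the data in [21]. Our rollout is a fading-memory extended Kalman filter, whose local convergence under observability is classical [22]. Learning an energy whose minimizer is the prediction is the idea of the structured perceptron [23]. The update is matrix multiplicative weights [24, 25], and improper convex relaxations have been used for linear dynamical systems [26].

The new step is to *learn the observability of the filter*. Stability is a nonconvex condition on one model, but it relaxes to a linear matrix inequality on ensembles, and the relaxation loses only a constant factor in forecast error.

### 1.3 Overview of contributions

1. **Consensus rollout** (Section 3). We bound the forecast error by two quantities evaluated at true states.
2. **Main theorem** (Section 4). One online algorithm controls both quantities, for arbitrary sequences of scenarios and misspecified classes. For fully nonlinear networks we give a reduction to one-step training problems.
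3. **Single-model training** (Section 5). We prove a statistical and a computational obstruction, and show that one model suffices when a contracting norm is known.
4. **Lower bounds** (Section 6). We show that the rate, the stable member and the smoothness are all needed.
5. **Coupled displacement** (Section 7). We bound $\Gamma$ polynomially for pressure-driven two-phase flow in one dimension, at any mobility ratio.

## 2 Mathematical Preliminaries

### 2.1 Scenarios, models and errors

States lie in $\mathbb R^d$ with Euclidean norm $|\cdot|$. The pore-volume norm of [1] takes this form after rescaling each cell. For linear and bilinear maps, $\|\cdot\|$ is the operator norm. For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}XY$.

A *scenario* consists of an initial state $x_0$ and any side information, such as rock fields and well controls. The simulator returns a trajectory $x_1,\dots,x_T$. A *model* $G$ assigns to each scenario maps $G_1,\dots,G_T:\mathbb R^d\to\mathbb R^d$. We suppress the scenario from the notation.

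The *plain rollout* of $G$ is $\hat x_0=x_0$, $\hat x_t=G_t(\hat x_{t-1})$. The one-step error of a model and the error of a forecast are
$$\varepsilon(G)=\max_t|x_t-G_t(x_{t-1})|,\qquad \operatorname{err}=\max_t|\hat x_t-x_t| .$$

Fix $K\ge1$ and assume $|x_t|\le K$. A family $f=(f_t)$ of $C^2$ maps is *$K$-regular* if $f_t$, $Df_t$ and $D^2f_t$ have norm at most $K$ on the unit ball around $x_{t-1}$, for every $t$ and every scenario.

**Definition 2.1 (Linear class).** A linear class of radius $B$ consists of the models
$$G_{\theta,t}(x)=g_t(x)+\Phi_t(x)\theta,\qquad\theta\in\mathbb R^P,$$
where $g$ and $\Phi$ are known and may depend on the scenario. For $w=(w_0,w')\in\mathbb R^{1+P}$ put $f^w_t=w_0g_t+B\Phi_tw'$. The class is *$K$-regular* if $f^w$ is $K$-regular for every unit vector $w$.

These models are nonlinear in the state. For a linearized Fourier neural operator, $g$ is a reference network and $\Phi$ is its derivative with respect to the weights.

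### 2.2 Stability along the data

Fix $C\ge1$ and $\rho\ge\frac12$, and put
$$H=\sum_{j=0}^{T-1}\rho^j,\qquad \Gamma=CH,\qquad p_j=\rho^j/H .$$

**Definition 2.2 (Tangent stability).** Let $A_t=DG_t(x_{t-1})$. The model $G$ is *$(C,\rho)$-stable* in a scenario if $\|A_t\cdots A_{s+1}\|\le C\rho^{t-s}$ for all $1\le s<t\le T$. We call $\Gamma$ the *gain*.

Individual Jacobians may have norm above one, and no stability is required away from the true trajectory.

For a sequence $e=(e_1,\dots,e_t)$ we always set $e_0=0$, and we define
$$\|e\|_t^2=\sum_{s=1}^tp_{t-s}|e_s|^2,\qquad [e]_t^2=|e_t|^2+\|e\|_t^2 .$$
The weights sum to at most one. Since $\rho\ge\frac12$,
$$\sum_{s=1}^tp_{t-s}|e_{s-1}|^2\le2\|e\|_t^2. \tag{1}$$

**Lemma 2.3 (A stable model rejects every perturbation).** If $G$ is $(C,\rho)$-stable and $v_s=e_s-A_se_{s-1}$, then $[e]_t^2\le5\Gamma^2\|v\|_t^2$.

*Proof.* Solving the recursion gives $|e_s|\le C\sum_{u\le s}\rho^{s-u}|v_u|$. For $s=t$, Cauchy–Schwarz gives $|e_t|\le\Gamma\sum_up_{t-u}|v_u|\le\Gamma\|v\|_t$. For general $s$,
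$$\rho^{(t-s)/2}|e_s|\le C\sum_{u\le s}\rho^{(s-u)/2}\,\rho^{(t-u)/2}|v_u| .$$
Young's convolution inequality yields $\|e\|_t\le C\big(\sum_{j<T}\rho^{j/2}\big)\|v\|_t$. The sum is at most $H$ if $\rho\ge1$, and at most $\sum_{j<T}\rho^{\lfloor j/2\rfloor}\le2H$ if $\rho\le1$. Hence $\|e\|_t\le2\Gamma\|v\|_t$. ∎

We will assume that the class contains a stable model. This follows from stability of the simulator together with ordinary uniform approximation near the data.

**Lemma 2.4 (Transfer of stability).** Let $F$ be $(C,\rho)$-stable. Suppose that $u=G_t-F_t$ satisfies $|u|\le\varepsilon$ and $\|D^2u\|\le\beta$ on the unit ball around $x_{t-1}$, for each $t$. If $\beta\ge1$ and $8\beta\varepsilon\Gamma^2\le1$, then $G$ is $(C,\rho')$-stable with $\rho'=\rho+1/(2H)$, and the corresponding gain is at most $2\Gamma$.

*Proof.* A central difference with step $h=1/(2\beta\Gamma)$ gives
$$\|Du(x_{t-1})\|\le\varepsilon/h+\beta h/2\le1/(2\Gamma).$$
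Expand a product of $j$ consecutive matrices $DF+Du$. A term with $i$ factors $Du$ has norm at most $C^{i+1}\rho^{j-i}(2\Gamma)^{-i}$, so the product has norm at most $C\rho'^j$.

Let $H'=\sum_{j<T}\rho'^j$. Summing the identity $\rho'^j-\rho^j=(\rho'-\rho)\sum_{i<j}\rho'^i\rho^{j-1-i}$ gives $H'-H\le H'/2$. Thus $H'\le 2H$. ∎

## 3 Consensus Rollout: Error Analysis

### 3.1 Ensembles, misfit and margin

An *ensemble* $\pi$ is a finitely supported distribution on pairs $(a,f)$, where $|a|\le1$ and $f$ is $K$-regular. The member $(a,f)$ proposes the relation $ay_t=f_t(y_{t-1})$. An ordinary model $G$ is the member $(1,G)$.

**Definition 3.1 (Consensus rollout).** Set $\hat x_0=x_0$. For $t=1,\dots,T$, minimize
$$\sum_{s=1}^tp_{t-s}\,\mathbb E_\pi\big|ay_s-f_s(\hat x_{s-1})-Df_s(\hat x_{s-1})(y_{s-1}-\hat x_{s-1})\big|^2 \tag{2}$$
over $y_1,\dots,y_t$, with $y_0=x_0$. Take the minimizer of least norm and set $\hat x_t=y_t$. Earlier forecasts are not revised.

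Each step is a linear least-squares problem. For a single model this is the plain rollout.

**Definition 3.2 (Misfit and margin).** For a member $(a,f)$, put $(\mathcal De)_s=ae_s-Df_s(x_{s-1})e_{s-1}$. The *misfit* $J$ and the *margin* $\gamma$ of an ensemble in a scenario are given by
$$J(\pi)=\max_s\mathbb E_\pi|ax_s-f_s(x_{s-1})|^2,\qquad\gamma(\pi)^2=\min_{t\le T}\ \min_{[e]_t=1}\mathbb E_\pi\|\mathcal De\|_t^2 .$$

For each member, let $S$ be the block-diagonal matrix whose $t$-th block represents the form $\|\mathcal De\|_t^2$ in a fixed $[\cdot]_t$-orthonormal basis. Its size is at most $dT^2$. By (1), $\|\mathcal De\|_t\le(1+\sqrt2K)\|e\|_t$. Therefore
$$0\preceq S\preceq6K^2I,\qquad\gamma(\pi)^2=\lambda_{\min}(\mathbb E_\pi S). \tag{3}$$
In particular, $\gamma^2$ is concave in $\pi$, while $J$ is convex.

### 3.2 The tracking bound

**Theorem 3.3 (Uniform-in-time tracking).** Let $0<\gamma\le1$. If $\gamma(\pi)\ge\gamma$ and $\sqrt{J(\pi)}\le\gamma^2/(8K)$, then the consensus rollout satisfies
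$$\operatorname{err}\le2\sqrt{J(\pi)}/\gamma .$$

*Proof.* Put $\delta=2\sqrt{J(\pi)}/\gamma$. Then $K\delta\le\gamma/4$, and in particular $\delta\le1$. Assume inductively that $|\hat x_s-x_s|\le\delta$ for all $s<t$. For sequences depending on the member, use the Hilbert norm $\|v\|_\pi=(\mathbb E_\pi\|v\|_t^2)^{1/2}$.

With $e=y-x$, the objective (2) equals $\|b+\hat{\mathcal D}e\|_\pi^2$, where
$$b_s=ax_s-f_s(\hat x_{s-1})-Df_s(\hat x_{s-1})(x_{s-1}-\hat x_{s-1}),\qquad(\hat{\mathcal D}e)_s=ae_s-Df_s(\hat x_{s-1})e_{s-1}.$$

*Step 1: The true trajectory nearly solves the linearized problem.* By Taylor's theorem, $b_s$ differs from $ax_s-f_s(x_{s-1})$ by at most $K\delta^2/2$. Hence
$$\|b\|_\pi\le\sqrt{J(\pi)}+K\delta^2/2\le\tfrac12\gamma\delta+\tfrac18\gamma\delta=\tfrac58\gamma\delta .$$

*Step 2: The linearized problem keeps its margin.* The Jacobians in $\mathcal D$ and $\hat{\mathcal D}$ differ by at most $K\delta$. By (1), for every $e$,
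$$\|\hat{\mathcal D}e\|_\pi\ge\gamma[e]_t-\sqrt2K\delta\|e\|_t\ge\big(1-\tfrac{\sqrt2}4\big)\gamma[e]_t\ge\tfrac58\gamma[e]_t .$$

*Step 3: Conclusion.* At the minimizer, $-\hat{\mathcal D}e$ is the orthogonal projection of $b$ onto the range of $\hat{\mathcal D}$. Thus $\|\hat{\mathcal D}e\|_\pi\le\|b\|_\pi$, and $|\hat x_t-x_t|\le[e]_t\le\delta$. ∎

**Remark 3.4 (Unstable members, stable consensus).** For an ensemble of ordinary models with mean $\bar G$,
$$\mathbb E_\pi|y_s-G_s(y_{s-1})|^2=|y_s-\bar G_s(y_{s-1})|^2+\mathbb E_\pi|G_s(y_{s-1})-\bar G_s(y_{s-1})|^2 .$$
The rollout therefore filters the mean model against the pseudo-observation that the members agree. A positive margin says that they disagree on every perturbation that the mean model amplifies too much.

For example, take the zero trajectory, $\rho=\frac12$, and the members $2x$ and $4x$ with equal weight. Both members and their mean are unstable. Yet
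$$\mathbb E_\pi|(\mathcal De)_s|^2=|e_s-3e_{s-1}|^2+|e_{s-1}|^2\ge|e_s|^2/10,$$
so $\gamma(\pi)^2\ge1/30$ for every $T$.

## 4 Training Algorithm: Polynomial-Time Guarantees

### 4.1 The algorithm

Consider a $K$-regular linear class. Let $Q\succeq0$ be a matrix on $\mathbb R^{1+P}$ with trace one. It defines an ensemble: draw a unit eigenvector $w$ with probability equal to its eigenvalue, and use the member $(w_0,f^w)$. Every expectation in Section 3 is of a quadratic form in $w$, so it depends only on $Q=\mathbb E\,ww^\top$, and does so linearly. Write $\mathcal D^w$ for the operator $\mathcal D$ of this member.

Set
$$\gamma_0=\frac1{6\Gamma},\qquad r=\frac{\gamma_0}{4K}=\frac1{24K\Gamma},\qquad\mu=\frac{r^2}{16},\qquad\eta=\frac1{16K^2}.$$

> **Algorithm 1 (Consensus training).** For $k=1,\dots,n$:
>
> 1. Let $Q_k$ be $\exp(-\eta\sum_{j<k}M_j)$, normalized to trace one.
> 2. Receive a scenario and output the consensus rollout of $Q_k$.
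> 3. Receive the true trajectory. Let $s$ attain the maximum in $J(Q_k)$. Define the symmetric matrix $U_k$ by $w^\top U_kw=|w_0x_s-f^w_s(x_{s-1})|^2$.
> 4. If $\gamma(Q_k)<\gamma_0$, *flag* the round. Let $(t,e)$ attain the minimum in $\gamma(Q_k)^2$, and define the symmetric matrix $V_k$ by $w^\top V_kw=\|\mathcal D^we\|_t^2$. Otherwise set $V_k=0$.
> 5. Set $M_k=U_k-\mu V_k$.

Step 3 is teacher forcing. Step 4 finds a perturbation that the ensemble nearly accepts and rewards the members that reject it. The learner does not know how the simulator would respond to this perturbation. It knows only, from Lemma 2.3, that a stable model rejects it. This information is a nonconvex constraint on $\theta$ but a linear constraint on $Q$.

We use the following standard estimate [24, 25].

**Lemma 4.1 (Matrix multiplicative weights).** Let $\eta>0$, and let $M_1,\dots,M_n$ be symmetric $D\times D$ matrices with $\eta\|M_k\|\le1$. Define $Q_k$ as in Step 1. Then for every unit vector $w$,
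$$\sum_k\langle Q_k,M_k-\eta M_k^2\rangle\le\sum_kw^\top M_kw+\frac{\log D}\eta .$$

*Proof.* Let $Z_k=\operatorname{tr}\exp(-\eta\sum_{j<k}M_j)$. For $\|X\|\le1$ we have $e^{-X}\preceq I-X+X^2$. Together with the Golden–Thompson inequality, this gives
$$Z_{k+1}\le Z_k\exp\big(-\eta\langle Q_k,M_k-\eta M_k^2\rangle\big).$$
Now use $Z_1=D$ and $Z_{n+1}\ge\exp(-\eta\sum_kw^\top M_kw)$. ∎

### 4.2 Main theorem

**Theorem 4.2 (Forecasting without exposure bias).** Run Algorithm 1 on a $K$-regular linear class.

**(a) Arbitrary data.** For every sequence of $n$ scenarios and trajectories, and every $|\theta|\le B$,
$$\sum_{k=1}^n\min\{\operatorname{err}_k^2,r^2\}\le288\,\Gamma^2\Big(\sum_{k=1}^n\varepsilon_k(G_\theta)^2+16K^2\log(P+1)\Big)+2r^2n_\theta .$$
Here $n_\theta$ is the number of rounds in which $G_\theta$ is not $(C,\rho)$-stable.

**(b) Independent data.** Let the scenario–trajectory pairs be i.i.d., and choose $Q$ uniformly from $Q_1,\dots,Q_n$. On a fresh pair, the consensus rollout of $Q$ satisfies, for every $|\theta|\le B$,
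$$\mathbb E\min\{\operatorname{err}^2,r^2\}\le288\,\Gamma^2\Big(\mathbb E\,\varepsilon(G_\theta)^2+\frac{16K^2\log(P+1)}n\Big)+2r^2\,\mathbb P(G_\theta\text{ is not stable}).$$

**(c) Cost.** Each round evaluates $g$, $\Phi$ and their first derivatives at $2T$ states. It performs $O(T)$ symmetric eigendecompositions of size at most $\max\{dT,P+1\}$, and $\operatorname{poly}(d,T,P)$ further real operations.

*Proof.* Write $J_k=J(Q_k)=\langle Q_k,U_k\rangle$. Let $I_k$ be the indicator that round $k$ is flagged.

*Step 1: Misfit and flags control the error.* We claim that
$$\min\{\operatorname{err}_k^2,r^2\}\le4J_k/\gamma_0^2+r^2I_k. \tag{4}$$
This is clear if $I_k=1$ or if $4J_k/\gamma_0^2>r^2$. Otherwise $\gamma(Q_k)\ge\gamma_0$ and $\sqrt{J_k}\le\gamma_0^2/(8K)$, so Theorem 3.3 applies.

*Step 2: The learner's loss.* Regularity and $|x_s|\le K$ give $0\preceq U_k\preceq4K^2I$. By (3), also $0\preceq\mu V_k\preceq4K^2I$. Hence $\eta\|M_k\|\le1$, and
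$$\eta M_k^2\preceq2\eta\,(U_k^2+\mu^2V_k^2)\preceq\tfrac12(U_k+\mu V_k).$$
By construction, $\langle Q_k,V_k\rangle\le\gamma_0^2I_k$. Therefore
$$\langle Q_k,M_k-\eta M_k^2\rangle\ge\tfrac12J_k-\tfrac32\mu\gamma_0^2I_k .$$

*Step 3: The comparator's loss.* Let $w$ be the unit vector in the direction $(1,\theta/B)$. Then $w_0^2\ge\frac12$ and $f^w=w_0G_\theta$, so $w^\top U_kw\le\varepsilon_k(G_\theta)^2$.

If round $k$ is flagged and $G_\theta$ is stable in it, Lemma 2.3 gives
$$w^\top V_kw\ge\frac{w_0^2}{5\Gamma^2}\ge\frac1{10\Gamma^2}=3.6\,\gamma_0^2 .$$
In every other round $w^\top V_kw\ge0$. Thus
$$\sum_kw^\top M_kw\le\sum_k\varepsilon_k(G_\theta)^2-3.6\,\mu\gamma_0^2\Big(\sum_kI_k-n_\theta\Big).$$

*Step 4: Comparison.* Lemma 4.1 and Steps 2–3 give
$$\tfrac12\sum_kJ_k+2.1\,\mu\gamma_0^2\sum_kI_k\le\sum_k\varepsilon_k(G_\theta)^2+16K^2\log(P+1)+3.6\,\mu\gamma_0^2n_\theta .$$
Multiply by $8/\gamma_0^2=288\Gamma^2$. Since $16.8\mu\ge r^2$ and $28.8\mu\le2r^2$, summing (4) proves (a).

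*Parts (b) and (c).* The matrix $Q_k$ is independent of the $k$-th pair. Taking expectations in (a) and dividing by $n$ proves (b). A round consists of one matrix exponential, $T$ least-squares problems, and $T$ eigenvalue problems for the blocks in (3). This proves (c). ∎

**Remark 4.3 (Reading the bound).** Suppose the simulator is stable and equals some $G_\theta$ with $|\theta|\le B$. Then for $\alpha\le r$,
$$n=O\Big(\frac{\Gamma^2K^2\log(P+1)}{\alpha^2\delta}\Big)$$
trajectories give $\operatorname{err}\le\alpha$ with probability at least $1-\delta$. The horizon enters only through $\Gamma$, which is at most $C/(1-\rho)$ for $\rho<1$ and equals $CT$ for $\rho=1$.

For a misspecified class, the bound is informative when the one-step error is below a constant times $1/(K\Gamma^2)$. The truncation at $r$ can be removed at the cost of a factor $(2K/r)^2$, by projecting the finished forecast onto the ball of radius $K$.

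**Remark 4.4 (Kernel classes).** The parameter may range over an infinite-dimensional Hilbert space, with $\log(P+1)$ replaced by $\log D$, where $D=2nTd(d+1)+2$. Put $X_k=-\eta\sum_{j<k}M_j$ and use
$$Q_k=\frac{e^{X_k}}{D+\operatorname{tr}(e^{X_k}-I)} .$$
The run involves only values and first partial derivatives of $f^w$ at $2nT$ states. These are at most $D-2$ linear functionals of $w$. Their representers, the vector $(1,0)$ and the comparator lie in a subspace of dimension $D$, and the run coincides with Algorithm 1 on that subspace. Part (a) holds for every sequence, so the subspace may be chosen afterwards. The computation needs only the Gram matrix of the representers.

### 4.3 Small ensembles and fully nonlinear networks

The matrix $Q$ has full rank, but forecasting needs few members.

**Proposition 4.5 (Sparsification).** Let $Q=\sum_i\lambda_iu_iu_i^\top$ be a spectral decomposition, and suppose $\gamma(Q)\ge\gamma_0$ in a given scenario. Let $\pi$ be uniform on $m\ge48K^2\gamma_0^{-2}\log(2dT^2/\delta)$ independent vectors $w=\sum_i\pm\sqrt{\lambda_i}\,u_i$ with uniformly random signs. Then, with probability at least $1-\delta$,
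$$\gamma(\pi)^2\ge\gamma_0^2/2,\qquad J(\pi)\le2J(Q).$$

*Proof.* Each $w$ is a unit vector, and $\mathbb E\,ww^\top=Q$.

The matrix Chernoff bound [27] concerns independent $D\times D$ matrices $0\preceq X_j\preceq RI$. With $\nu=\lambda_{\min}(\sum\mathbb EX_j)$, it states that $\lambda_{\min}(\sum X_j)\le\nu/2$ has probability at most $De^{-\nu/(8R)}$. By (3), the first claim fails with probability at most $\delta/2$.

For the second claim we may assume $J=J(Q)>0$. At a fixed step, the residual of $w$ is $Y=\sum_i\pm b_i$ with $\sum|b_i|^2\le J$. For a standard Gaussian vector $\zeta$,
$$\mathbb Ee^{|Y|^2/(4J)}=\mathbb Ee^{\zeta\cdot Y/\sqrt{2J}}\le\mathbb Ee^{\sum_i(\zeta\cdot b_i)^2/(4J)}=\det\Big(I-\frac{\sum_i b_ib_i^\top}{2J}\Big)^{-1/2}\le\sqrt2 .$$
So the sample mean of $|Y|^2$ exceeds $2J$ with probability at most $(\sqrt2e^{-1/2})^m\le e^{-m/7}$. Summed over the $T$ steps, this is at most $\delta/2$. ∎

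Now let $\mathcal H$ be any finite set of $K$-regular models, such as neural operators with finite-precision weights. Even teacher forcing may be hard in such a class, so we count calls to a *one-step oracle*.

The oracle considers the models with $\varepsilon(G)\le\varepsilon$ on every training trajectory. Among them it maximizes a given sum, over the training states, of quadratic functions of the Jacobian at that state. It never composes a model with itself.

**Theorem 4.6 (Reduction to one-step training).** Suppose some $G^*\in\mathcal H$ is almost surely $(C,\rho)$-stable with $\varepsilon(G^*)\le\varepsilon\le1/(288K\Gamma^2)$. From $n$ i.i.d. trajectories and
$$m=\lceil240K^2\Gamma^2\log(2ndT^2)\rceil$$
oracle calls, one can compute an ensemble of $m$ models. With probability at least $1-\delta$ over the sample, its consensus rollout on a fresh scenario satisfies
$$\mathbb P(\operatorname{err}>12\Gamma\varepsilon)\le\frac{m\log|\mathcal H|+\log(1/\delta)}n .$$

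*Proof.* We argue as in boosting [28]. Let $\mathbf S_G$ be the direct sum, over the training scenarios, of the matrices $S$ of the member $(1,G)$. By (3) and Lemma 2.3,
$$0\preceq\mathbf S_G\preceq6K^2I,\qquad\mathbf S_{G^*}\succeq I/(5\Gamma^2).$$
Apply Lemma 4.1 with $\eta=1/(12K^2)$ and $M_k=\mathbf S_{G^k}$, where the oracle chooses $G^k$ to maximize $\langle Q_k,\mathbf S_G\rangle$. This objective has the required form.

Since $G^*$ is admissible, $\langle Q_k,M_k\rangle\ge1/(5\Gamma^2)$. Also $\eta M_k^2\preceq M_k/2$. Hence
$$\lambda_{\min}\Big(\frac1m\sum_kM_k\Big)\ge\frac1{10\Gamma^2}-\frac{12K^2\log(ndT^2)}m\ge\frac1{20\Gamma^2}\ge\gamma_0^2 .$$
Thus the uniform ensemble on $G^1,\dots,G^m$ has $\gamma\ge\gamma_0$ and $J\le\varepsilon^2$ in every training scenario.

A fixed ensemble for which this property fails with probability above $q$ passes all $n$ scenarios with probability at most $e^{-qn}$. Take a union bound over the $|\mathcal H|^m$ possible ensembles, and apply Theorem 3.3. ∎

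## 5 Single-Model Training: Obstructions and a Tractable Case

### 5.1 Closed-loop and physics-constrained objectives

Call a loss $\mathcal L(\theta)\ge0$ a *trajectory loss* if it has two properties. It depends on $\theta$ only through the maps of the training scenarios, and it vanishes whenever $G_\theta$ reproduces all training trajectories.

Examples are teacher forcing and closed-loop training with any window. So are physics residuals of any weight evaluated along the true or predicted training trajectories, as in [1].

**Theorem 5.1 (Exponential failure).** For all $n\ge1$ and $T\ge2$ there are a scenario distribution and a $4$-regular linear class, with $P=4n+1$ and $B=3$, such that:

**(a)** The simulator is a member of norm at most $B$, and each of its steps is a $\frac12$-contraction.

**(b)** Let $\mathcal L$ be any trajectory loss on $n$ scenarios. Let $\hat\theta$ minimize $\mathcal L+\lambda|\theta|^2$ for some $\lambda>0$, or let it be a least-norm minimizer of $\mathcal L$. With probability at least $\frac34$ over a fresh scenario, the plain rollout of $G_{\hat\theta}$ has
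$$\operatorname{err}\ge\frac{(3/2)^{T-1}}{4\sqrt n}.$$

On the same problem, the bound of Theorem 4.2(b) is $O(\log(2n)/n)$, uniformly in $T$.

*Proof.* Let $d=1$ and $h=1/(2\sqrt n)$. A scenario is a uniform label $j\in\{1,\dots,4n\}$, with $x_0=h$. For $\theta=(z,\xi_1,\dots,\xi_{4n})$ put
$$G_{\theta,1}(x)=\tfrac12(x-\xi_j),\qquad G_{\theta,t}(x)=(2-z)x\quad(t\ge2).$$
The simulator has $z=2$ and every $\xi_j=h$, so its parameter has norm $\sqrt5$. Its trajectory is $(h,0,\dots,0)$. For unit $w$, the map $f^w$ and its derivatives are bounded by $\sqrt{13}$ on the relevant balls. This proves regularity and (a).

Consider the parameter with $z=0$, with $\xi_j=h$ on the observed labels, and with $\xi_j=0$ elsewhere. It has zero loss and squared norm at most $nh^2=\frac14$. Hence $|\hat z|\le\frac12$.

The loss does not depend on $\xi_j$ for unobserved $j$, so $\hat\xi_j=0$ for those labels. A fresh label is unobserved with probability at least $\frac34$. In that case $\hat x_1=h/2$, and each later step multiplies the state by at least $\frac32$. ∎

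In this example, take the residual $R(x^+,x^-)=x^+-F_t(x^-)$, where $F$ is the simulator. The parameter $(0,h,\dots,h)$ has zero prediction error and zero residual in every scenario, yet its Jacobian is $2$ for $t\ge2$. Coercivity and dissipativity alone therefore cannot give the Jacobian bound stated in [1, Theorem 6.5].

### 5.2 Hardness of finding one good model

Stabilization problems are known to be NP-hard [29]. The following variant applies to every method that returns one member of the class, including training with injected noise or Jacobian penalties.

**Theorem 5.2 (NP-hardness).** The following problem is NP-hard. The input is an integer $q$ in unary, one trajectory, and an explicit $3\sqrt P$-regular linear class with $d=1$. It is promised that some $G_\theta$ with $|\theta|\le B$ is $(64,\frac12)$-stable and has one-step error $2^{-q}$. The task is to find any $\theta\in\mathbb R^P$ whose plain rollout has $\operatorname{err}<4^q$. Hardness persists when $q$ is any fixed positive power of $P$, rounded up.

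*Proof.* Take a satisfiable 3-CNF formula in $P$ variables. Let $B=\sqrt P$, and let the true trajectory be zero. For a literal $\ell$ on variable $i$, put $\ell(\theta)=\theta_i$ if it is positive and $\ell(\theta)=-\theta_i$ if it is negated.

Each clause contributes a block of $3q+1$ steps. The first step is the constant map $x\mapsto2^{-q}$. The others cycle $q$ times through the three literals of the clause, applying $x\mapsto2(1-\ell(\theta))x$. The class is regular with constant $2\sqrt{1+P}\le3\sqrt P$, and every member has one-step error $2^{-q}$.

For a satisfying assignment $\theta\in\{\pm1\}^P$, every Jacobian is $0$ or $4$, and any three consecutive Jacobians include a zero. This model is $(64,\frac12)$-stable.

Conversely, suppose $\ell(\theta)\le0$ for all three literals of some clause. Then the rollout ends that block at a value of at least $2^{-q}8^q=4^q$. So the signs of any solution satisfy the formula. ∎

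### 5.3 A known contracting norm

If we know a norm in which every step has the right Lipschitz constant, one model suffices and no smoothness is needed. The method is a hinge version of training on the model's own states [6, 7].

**Proposition 5.3 (Hinged one-step training).** Let $\|\cdot\|_*$ be a known norm, and suppose $\|\Phi_t(x)u\|_*\le(K/B)|u|$ for all $x$ and $u$. Suppose $|\theta^*|\le B$ and every $G_{\theta^*,t}$ is $\rho$-Lipschitz in this norm. Then an online subgradient method produces plain rollouts with
$$\sum_k\operatorname{err}_k^2\le H^2\Big(2K^2+4\sum_k\varepsilon_k(G_{\theta^*})^2\Big),$$
where both errors are measured in $\|\cdot\|_*$.

*Proof.* Start from $\theta_1=0$. In round $k$, let $\hat x$ be the plain rollout of $G_{\theta_k}$. Holding $\hat x$ fixed, define
$$h_k(\theta)=\max_t\big(\|G_{\theta,t}(\hat x_{t-1})-x_t\|_*-\rho\|\hat x_{t-1}-x_{t-1}\|_*\big)_+ .$$
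This function is convex and $(K/B)$-Lipschitz, and $h_k(\theta^*)\le\varepsilon_k$.

Write $h=h_k(\theta_k)$. Then $\|\hat x_t-x_t\|_*\le\rho\|\hat x_{t-1}-x_{t-1}\|_*+h$, so $\operatorname{err}_k\le Hh$.

Put $\tau=B^2/K^2$ and update $\theta_{k+1}=\theta_k-\tau hv$, with $v\in\partial h_k(\theta_k)$. Then
$$|\theta_{k+1}-\theta^*|^2-|\theta_k-\theta^*|^2\le-2\tau h(h-\varepsilon_k)+\tau h^2\le-\tau\big(\tfrac12h^2-2\varepsilon_k^2\big).$$
Summing over $k$ proves the claim. ∎

## 6 Lower Bounds: Sharpness of the Rate and Hypotheses

The results of this section apply to all forecasting methods.

**Theorem 6.1 (Statistical lower bounds).** Consider any learner that uses $n$ i.i.d. trajectories.

**(a) The rate.** Let $C=1$, $\rho\in[\frac12,2]$, $K\ge5$ and $n\ge72K^4\Gamma^4$. There is a $K$-regular linear class with $P=2n$, and a $(1,\rho)$-stable simulator $G_\theta$ with $|\theta|\le B$, for which
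$$\mathbb E\min\{\operatorname{err}^2,r^2\}\ge\frac{\Gamma^2K^2}{32n}.$$

**(b) The stable member.** There is a simulator whose steps are constant maps, and a known $4$-regular model with one-step error $2^{1-T}$, for which $\mathbb P(\operatorname{err}\ge1)\ge\frac14$.

*Proof.* Let $d=1$ and $x_0=0$. A scenario is a uniform label $j\in\{1,\dots,2n\}$. Give the labels independent uniform signs $\sigma_j$.

In both constructions $x_T=\sigma_jc$ for a constant $c>0$. The test label is unobserved with probability at least $\frac12$, and its sign is then independent of the forecast. So $\operatorname{err}\ge c$ with probability at least $\frac14$ on average over the signs, and hence for some fixed choice of signs.

*Part (a).* Put $B=K/2$ and $G_{\theta,t}(x)=\rho x+\theta_j$. The simulator has $\theta_j=\sigma_jK/\sqrt{8n}$. Then $c=\Gamma K/\sqrt{8n}\le r$, and all states lie in $[-1,1]$. The class is $K$-regular because $\sqrt{16+K^2/4}\le K$. The truncated risk is at least $c^2/4$.

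*Part (b).* Let the $t$-th step of the simulator be the constant $\sigma_j2^{t-T}$, so that $c=1$. The model $x\mapsto2x$ errs by $2^{1-T}$ at the first step and is exact afterwards. ∎

The next result shows that the bound on second derivatives is what makes the problem computationally tractable.

**Theorem 6.2 (Lipschitz classes need exponential time).** Let $d=2m$ and $T=2q+1$. There is a random forecasting problem, with a linear class having $P=m$ and $B=1$, such that:

**(a)** All true states satisfy $|x_t|\le1$, and $f^w_t$ is $7$-Lipschitz for every unit $w$.

**(b)** Some member of norm one has one-step error $2^{-q}$ and plain-rollout error at most $2^{1-q}$. Any three consecutive steps of this member compose to a constant map.

**(c)** Suppose a learner uses $n$ trajectories and accesses $(g,\Phi)$ through at most $M$ evaluations, including those made at test time. Then $\operatorname{err}\ge\frac12$ with probability at least $1-(n+M+1)e^{-m/8}$.

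*Proof.* *Step 1: Construction.* A scenario is a uniform label among $\lceil e^{m/8}\rceil$ labels. Each label has an independent uniform unit vector $u\in\mathbb R^m$. One further independent uniform unit vector $z$ is shared by all labels.

States are pairs $(y,v)\in\mathbb R^m\times\mathbb R^m$. Put $x_0=0$, $x_1=(2^{-q}u,0)$ and $G_{\theta,1}=0$. For $c=2^{-q},2^{1-q},\dots,\frac12$ in turn, append the two steps
$$\text{I}:\ (y,v)\mapsto\big(y,\ s(y)\,\theta\big),\qquad\text{II}:\ (y,v)\mapsto\big(2y+2\,\Pi_{\psi(v)}(cu-y),\ 0\big).$$
Here $\Pi_R$ is the projection onto the centred ball of radius $R$, and
$$s(y)=\min\{2|y-cu|,\ |y|+c\},\qquad\psi(v)=(2\,v\cdot z-|v|)_+ .$$
For every $\theta$, these two steps send $(cu,0)$ to itself and then to $(2cu,0)$. We take this as the true trajectory, so $x_T=(u,0)$.

*Step 2: Parts (a) and (b).* The function $s$ is $2$-Lipschitz and $\psi$ is $3$-Lipschitz. The expression $y+\Pi_R(cu-y)$ is $1$-Lipschitz in $y$ and in $R$. So every step has Lipschitz constant at most $2\sqrt{10}<7$, which gives (a).

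Take $\theta=z$. After step I we have $\psi(v)=s(y)\ge|y-cu|$. Hence step II returns $(2cu,0)$, whatever the input to step I was. The plain rollout has errors $2^{-q}$ and $\sqrt2\cdot2^{-q}$ at times $1$ and $2$, and it is exact afterwards. This gives (b).

*Step 3: Part (c).* If $y\cdot u\le|y|/2$, then
$$|y-cu|^2\ge|y|^2-c|y|+c^2\ge\tfrac14(|y|+c)^2, \tag{5}$$
so $s(y)=|y|+c$. If $v\cdot z\le|v|/2$, then step II returns $(2y,0)$. For fixed $y$ or $v$, each of these conditions fails with probability at most $e^{-m/8}$, by the spherical cap bound [30].

The test label occurs in the training sample with probability at most $ne^{-m/8}$. Suppose it does not. Condition on the labels, on the learner's randomness, and on the vectors of all labels other than the test label.

Run the learner with modified evaluations: step II always returns $(2y,0)$, and step I of the test label uses $s(y)=|y|+c$. This run is independent of $z$ and of the test vector $u$. Except with probability $Me^{-m/8}$, every modified answer is the true answer, so the modified and true runs coincide.

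Except with a further probability $e^{-m/8}$, the first component $\hat y$ of the final forecast in the modified run satisfies $\hat y\cdot u\le|\hat y|/2$. Then (5) with $c=1$ gives $|\hat y-u|\ge\frac12$. ∎

## 7 Coupled Displacement: A Polynomial Gain Bound

Tangent stability allows unstable episodes. Suppose each scenario has a norm with $|e|\le\|e\|_*\le\kappa|e|$ in which the Jacobians are bounded by $\rho$, except at $b$ steps where they are bounded by $L\ge\rho$. Then Definition 2.2 holds with $C=\kappa(L/\rho)^b$. The learner needs neither this norm nor the exceptional times.

Persistent feedback between saturation and pressure also need not cause exponential growth. Consider incompressible two-phase displacement through $N$ cells of equal pore volume in series, under a unit pressure drop. Eliminating the pressure from the semidiscrete upstream scheme gives
$$\dot S=\frac{X(S)}{\mathcal R(S)},\qquad X_i(S)=N\big(\varphi(S_{i-1})-\varphi(S_i)\big),\qquad\mathcal R(S)=\frac1N\sum_{i=1}^N\frac1{k_i\lambda(S_i)}. \tag{6}$$
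Here $S_0$ is the fixed injected saturation and $k_i>0$ are permeabilities. The fractional flow $\varphi$ is smooth and nondecreasing, and the total mobility $\lambda$ is smooth and positive. Saturations starting in $[0,1]$ stay there.

Let $R_0$ be the minimum of $1/(k_i\lambda)$ and $\Lambda$ the maximum of $|(1/(k_i\lambda))'|$, both over $i$ and $[0,1]$. Let $V_0=\sum_i|\varphi(S_{i-1})-\varphi(S_i)|$ at the initial time.

**Proposition 7.1 (Polynomial gain at any mobility ratio).** In the norm $|e|^2=N^{-1}\sum_ie_i^2$, the time-$\Delta t$ map of (6) is $(C,1)$-stable with
$$C=\sqrt N\,\big(1+V_0\Lambda T\Delta t/R_0^2\big).$$
In particular, $\Gamma=O(\sqrt N\,T^2)$.

*Proof.* Put $\|e\|_1=N^{-1}\sum|e_i|$, and let $\Sigma_\tau$ be the flow of $X$. The matrix $DX$ has nonnegative off-diagonal entries and nonpositive column sums. Hence $D\Sigma_\tau$ is nonexpansive in $\|\cdot\|_1$. Since $X(\Sigma_\tau S)=D\Sigma_\tau(S)X(S)$, we have $\|X\|_1\le V_0$ along the trajectory.

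The flow of (6) over a duration $t$ is $S\mapsto\Sigma_{\tau(S)}S$, where
$$\int_0^{\tau(S)}\mathcal R(\Sigma_\sigma S)\,d\sigma=t .$$
Thus $\tau\le t/R_0$. Differentiating this identity gives
$$|D\tau\,e|\le\Lambda\tau\|e\|_1/R_0\le\Lambda t\|e\|_1/R_0^2 .$$
The derivative of the flow is $e\mapsto D\Sigma_\tau e+(D\tau\,e)X$, so its $\|\cdot\|_1$-norm is at most $1+V_0\Lambda t/R_0^2$.

Every product in Definition 2.2 is such a derivative, with duration at most $T\Delta t$. Finally, $\|e\|_1\le|e|\le\sqrt N\|e\|_1$. ∎

## 8 Conclusion

**Exposure bias (Sections 3–4).** For smooth classes that are linear in their parameters, recorded trajectories suffice to forecast at the error level guaranteed by the best stable model. The algorithm runs in polynomial time and never has to find that model. Its error is uniform in the horizon whenever perturbations decay geometrically after a bounded transient.

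**Necessity (Sections 5–6).** Closed-loop and residual losses do not give this guarantee. No polynomial-time method that returns one member of the class gives it unless NP-hard problems are tractable. The statistical rate is optimal up to a logarithm, and neither the stable member nor the smoothness can be dropped.

**Scope (Sections 4 and 7).** For fully nonlinear networks, our result is a reduction to one-step optimization and does not bound the cost of that optimization. The constants $K$ and $\Gamma$ may depend on the mesh. We report no experiments, and the dense linear algebra in Algorithm 1 would be impractical at the size of Norne.

Three questions remain open: (a) a matrix-free implementation with the same guarantee; (b) bounds on $\Gamma$ for three-dimensional black-oil flow; (c) an extension to piecewise smooth classes that describe phase appearance while excluding the construction of Theorem 6.2.

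## References

1. C. Etienam, J. Yang, O. Ovcharenko, N. Luiken, T. Onishi, N. Moridis, I. Said. Sequential physics-constrained neural operator forward modeling for the Norne reservoir system. arXiv:2605.28909, 2026.
2. C. Etienam et al. Autoregressive physics-informed neural operator surrogates and joint 4-D seismic-production Bayesian history matching. arXiv:2610.31677, 2026.
3. Z. Li et al. Fourier neural operator for parametric partial differential equations. ICLR, 2021.
4. K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
5. S. Bengio, O. Vinyals, N. Jaitly, N. Shazeer. Scheduled sampling for sequence prediction with recurrent neural networks. NeurIPS, 2015.
6. A. Venkatraman, M. Hebert, J. A. Bagnell. Improving multi-step prediction of learned time series models. AAAI, 2015.
7. J. Brandstetter, D. Worrall, M. Welling. Message passing neural PDE solvers. ICLR, 2022.
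8. A. Sanchez-Gonzalez et al. Learning to simulate complex physics with graph networks. ICML, 2020.
9. C. Pedersen, L. Zanna, J. Bruna. Thermalizer: stable autoregressive neural emulation of spatiotemporal chaos. ICML, 2025.
10. S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
11. D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. NeurIPS, 2022.
12. S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
13. H. Mania, M. Jordan, B. Recht. Active learning for nonlinear system identification with guarantees. JMLR 23, 2022.
14. S. Tu, A. Robey, T. Zhang, N. Matni. On the sample complexity of stability constrained imitation learning. L4DC, 2022.
15. C. Wei, T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS, 2019.
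16. A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
17. D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
18. D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
19. M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. COLT, 2025.
20. K. Brantley, W. Sun, M. Henaff. Disagreement-regularized imitation learning. ICLR, 2020.
21. M. Pagliardini, M. Jaggi, F. Fleuret, S. P. Karimireddy. Agree to disagree: diversity through disagreement for better transferability. ICLR, 2023.
22. Y. Song, J. Grizzle. The extended Kalman filter as a local asymptotic observer for discrete-time nonlinear systems. J. Math. Systems Estim. Control 5, 1995.
23. M. Collins. Discriminative training methods for hidden Markov models. EMNLP, 2002.
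24. K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR 6, 2005.
25. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. J. ACM 63, 2016.
26. E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
27. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
28. Y. Freund, R. Schapire. Game theory, on-line prediction and boosting. COLT, 1996.
29. V. Blondel, J. Tsitsiklis. NP-hardness of some linear control design problems. SIAM J. Control Optim. 35, 1997.
30. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
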